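# Extreme Classification in Almost Linear Time via Provable Softmax Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a classifier over $C$ classes takes $\Omega(C)$ examples, and softmax regression spends time proportional to $C$ on each of them. Label trees and negative sampling avoid this quadratic cost but may lose accuracy. Bamler and Mandt (2020) identified the true label distribution as the ideal source of negative samples and approximated it by a heuristically fitted tree. We prove that, in any fixed feature dimension, this ideal can be approached at essentially optimal cost in $C$. Our only assumption on the features is that each class has a bounded density after whitening. We give three results. (i) If the labels follow a linear softmax with arbitrary weights, we learn in time $C\,\mathrm{polylog}\,C$ a model that approximates it to any fixed KL divergence and that samples, scores, and predicts in time $O(\log C)$. (ii) Without any model for the labels, we match the log loss of the best linear softmax in time $C^{1+o(1)}$, with sampling time $C^{o(1)}$, even if its logits are quasipolynomially large. (iii) The first result fails, already in dimension three, if the features are unrestricted.

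## 1 Introduction

Search, advertising, and recommendation lead to classification problems with a very large number $C$ of labels. The standard of comparison is softmax regression, whose training time is at least quadratic in $C$. Much work on extreme classification aims at the accuracy of softmax regression with a cost per example that is only logarithmic in $C$.

Bamler and Mandt (2020) approach this goal through negative sampling. They prove that a signal-to-noise ratio of the gradient is largest when the noise distribution $p_{\rm n}(y|x)$ equals the data distribution $p_{\mathcal D}(y|x)$. They therefore ask for an auxiliary model that resembles $p_{\mathcal D}$, is cheap to fit, samples in logarithmic time, and has an explicit likelihood. Their candidate is a greedily fitted tree on a small number $k$ of features. It has the last three properties, but nothing guarantees the first. Indeed, the request looks circular, since the ideal sampler is the very classifier that was too expensive to train.

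We show that, for fixed $k$, all four properties can be had together. The difficulty is that classes may be thin needles or sheets with unrelated orientations, so that no common grid or metric suits them. Our starting point is that all classes of a linear softmax share one convex function, the log-partition function. It defines a slowly varying family of norms, and small pieces of the classes fit into unit balls of these norms. This forces the existence of boxes that contain many pieces and cut few others. An algorithm can find such boxes from labeled data without ever estimating the weights.

The contributions are organized as follows.

1. We describe the local geometry of a linear softmax (Section 2). We use it to fit an auxiliary model directly to labeled examples (Section 3).
2. If the labels follow a linear softmax, we prove that this model is within $\varepsilon$ of $p_{\mathcal D}$ in KL divergence (Theorem 1, Section 4). Fitting takes time $C\,(\log(C)/\varepsilon)^{O(1)}$ and sampling takes time $O(\log(C/\varepsilon))$. No margin, norm bound, or weak learning assumption is needed.
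3. If the labels follow no model, we still come within $\varepsilon$ of the log loss of the best linear softmax, in almost linear time (Theorem 2, Section 4). The size of the competing logits enters only through its logarithm.
4. We show that the dependence on $C$ is essentially optimal and that Theorem 1 needs some assumption on the features (Section 5).

These are asymptotic results, and the hidden exponents grow quickly with $k$. Section 6 covers earlier work and Section 7 concludes.

## 2 A Provable Softmax Approximation

### 2.1 Setting

**Softmax Classification (Notation).** Examples $(X,Y)\in\mathbb R^k\times\mathcal Y$ are drawn independently from an unknown distribution, with $C=|\mathcal Y|\ge16$. We write $\mu$ for the law of $X$ and $p_{\mathcal D}(y|x)$ for the conditional law of $Y$. The log loss of a model $q$ is $\mathcal R(q)=\mathbb E[-\log q(Y|X)]$. A linear softmax with parameters $\theta=(w_y,b_y)_y$ is

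$$p_\theta(y|x)=e^{\xi_y(x)-A(x)},\qquad \xi_y(x)=w_y^\top x+b_y,\qquad A(x)=\log\sum_y e^{\xi_y(x)}.\tag{1}$$

**Regular Classes.** Except in Proposition 3, we assume that each class of positive probability has a density $f_y$ with a finite covariance matrix $\Sigma_y$, and that

$$\sup_x f_y(x)\,\sqrt{\det\Sigma_y}\le D\tag{2}$$

for a known $D\ge1$. This condition is invariant under a separate affine map for each class. It does not restrict the positions, sizes, orientations, or frequencies of the classes, and it allows rough and multimodal densities.

Every log-concave density satisfies Eq. 2 with $D=2^{8k}k^{k/2}$ (Lovász and Vempala, 2007, Theorem 5.14). This covers Gaussian classes with arbitrary means and covariances. It also covers log-concave features labeled by an arbitrary linear softmax, because $p_\theta(y|\cdot)$ is log-concave.

**Conventions.** The dimension $k$ is fixed. Constants in $O(\cdot)$, including those in exponents, depend only on $k$. We count operations on a randomized real RAM. For an accuracy $\varepsilon\in(0,1]$, set

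$$L=\lceil c_k\,D\log(CB)/\varepsilon\rceil .\tag{3}$$

Here $B\ge1$ is the logit bound of Theorem 2; in Theorem 1 we set $B=1$. The constant $c_k$ is sufficiently large and is chosen after all other constants. "With high probability" means with failure probability at most $(CL)^{O(1)}e^{-L}$. We use $(CL)^{O(1)}$ such events, so they hold together with probability at least $0.999$.

A *decision graph* is a rooted acyclic graph whose inner nodes, called gates, branch on the sign of an affine function of $x$. Its leaves store the outputs.

### 2.2 The Local Geometry of a Softmax

**Overview.** Both of our algorithms have three steps.

1. Cut each class into $L^{O(1)}$ small boxes, called tiles, using a grid adapted to that class.
2. Arrange tiles of all classes in one search structure.
3. Estimate label probabilities on the tiles by counting.

The second step is the hard one, and it is where we use that the scores are linear.

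**Local Norms.** Fix $\theta$. The following objects appear only in the analysis. Let

$$\Delta_x(u)=A(x+u)+A(x-u)-2A(x).$$

This function of $u$ is convex and even, and it vanishes at $0$. For integers $j\ge0$, define the symmetric convex sets and the corresponding balls

$$K_j(x)=L^{-3}\{u:\Delta_x(u)\le2^j\},\qquad U_j(x,\rho)=x+\rho K_j(x).$$

These are a version of Macbeath regions (see Section 6). Finally, let $V_y=\{x:p_\theta(y|x)\ge e^{-L}\}$. This set is convex.

**Lemma 1.** *The following hold for all $x$, $y$, and $j$.*

*(a) $K_j(x)\subseteq K_{j+1}(x)\subseteq2K_j(x)$, and $\bigcup_jK_j(x)=\mathbb R^k$.*

*(b) If $x'\in U_j(x,L^3/2)$, then $\frac14K_j(x)\subseteq K_j(x')\subseteq4K_j(x)$.*

*(c) If $x\in V_y$ and $x'\in U_0(x,\rho)$ with $\rho\le L^3$, then $|\log p_\theta(y|x')-\log p_\theta(y|x)|\le2\rho/L^2$.*

*Proof.* Part (a) holds because $\Delta_x$ is finite and $\Delta_x(u/2)\le\Delta_x(u)/2$.

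For (b), subtract from $A$ its tangent plane at $x$. This changes no second difference and gives $A\ge0=A(x)$. Put $h=2^j$, $M=\{\Delta_x\le h\}$, and $v=x'-x\in M/2$. Then $A\le h$ on $x+M$, and $A(x\pm v)\le h/2$.

If $u\in M/2$, then $v\pm u\in M$. Hence $\Delta_{x'}(u)\le2h$ and $\Delta_{x'}(u/2)\le h$, which is the first inclusion. Conversely, if $\Delta_{x'}(u)\le h$, then $A(x'+u)+A(x'-u)\le2h$. The point $x\pm u/2$ is the midpoint of $x'\pm u$ and $x-v$. Thus $\Delta_x(u/2)\le h+A(x-v)\le2h$, and $u/4\in M$.

For (c), the function $g=A-\xi_y=-\log p_\theta(y|\cdot)$ is convex and nonnegative, and it has the same second differences as $A$. If $\Delta_x(u)\le1$, then $g(x\pm u)-g(x)\le g(x)+1\le2L$. For $\lambda=\rho/L^3$, convexity gives $g(x\pm\lambda u)-g(x)\le2L\lambda$. These two differences have a nonnegative sum, so each is also at least $-2L\lambda$. ∎

We will use the usual *packing bound*. If $K$ is a closed symmetric convex neighborhood of $0$, then a subset of $x+\rho K$ whose pairwise differences lie outside $\sigma K$ has at most $(1+2\rho/\sigma)^k$ elements. For unbounded $K$, apply the volume argument after factoring out the lines contained in $K$.

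## 3 An Auxiliary Model Built from Tiles

**Boxes.** A box is a closed, full-dimensional parallelepiped. Affinely independent points $z_0,\dots,z_k$ *generate* the box $\{z_0+\sum_i\lambda_i(z_i-z_0):|\lambda_i|\le1\}$. Let $K$ be symmetric and convex, and let the finite set $S\subseteq x+K$ affinely span $\mathbb R^k$. Then some $k+1$ points of $S$ generate a box $Q$ with

$$S\subseteq Q\subseteq x+(2k+1)K.\tag{4}$$

To see this, take the vertices of a simplex of largest volume. By Cramer's rule, every point of $S$ has all $|\lambda_i|\le1$. The second inclusion is the triangle inequality. We write $\rho_0=5(2k+1)$.

**Tiles.** A tile $t$ is a box with a label $y_t$. Its mass is $\omega_t=\Pr(X\in t,\,Y=y_t)$. We write $t^+$ for its dilation by the factor $L^5$ about its center.

**Lemma 2.** *In time $CL^{O(1)}$, one can construct from examples at most $G=L^{O(1)}$ tiles per label, with disjoint interiors within each label, such that with high probability:*

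*(a) $\sum_t\omega_t\ge1-2L^{-2}$.*

*(b) For every family of convex sets $(W_y)_y$, the tiles with $t\cap W_{y_t}\ne\emptyset$ and $t^+\not\subseteq W_{y_t}$ have total mass at most $L^{-2}$.*

*Proof.* Let $n=L^6$ and draw $2nCL^2$ examples. With high probability, each label of probability at least $1/(CL^2)$ occurs at least $n$ times. Labels that occur fewer than $n$ times get no tiles, and their total probability is at most $L^{-2}$.

For any other label $y$, take its first $n$ points. Among the boxes they generate, let $F_y$ be one of least volume that contains at least a fraction $1-L^{-2}/2$ of them. By the Vapnik–Chervonenkis inequality for boxes, $\Pr(X\in F_y\mid Y=y)\ge1-L^{-2}$ with high probability. Divide $F_y$ into a grid with $L^{k+9}$ cells per side. These cells are the tiles, and (a) follows.

By Markov's inequality, the ellipsoid of Mahalanobis radius $2\sqrt k\,L$ around the class mean has conditional probability at least $1-L^{-2}/4$. With high probability it therefore contains a fraction $1-L^{-2}/2$ of the $n$ points. Eq. 4 gives $\operatorname{vol}F_y=O(L^k\sqrt{\det\Sigma_y})$. By Eqs. 2 and 3, $f_y\le L^{k+1}/\operatorname{vol}F_y$.

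Now use coordinates in which $F_y$ is the unit cube. For a tile counted in (b), the box $t^+$ meets the boundary of $W_y$. So $t$ lies within distance $\eta=O(L^{-k-4})$ of that boundary. The points of the unit cube within distance $\eta$ of the boundary of a convex set have volume $O(\eta)$. Their conditional probability is thus $O(L^{-3})\le L^{-2}$. ∎

Call a tile *flat* if $t^+\subseteq V_{y_t}$. Write a flat tile as $t=c+E$ with $E$ symmetric. For $z\in t$ we have $z+(L^5-1)E\subseteq V_{y_t}$, so $\Delta_z\le2L$ on $(L^5-1)E$. Since $(L^5-1)/(2L^4)\ge2$, it follows that

$$t\subseteq U_0(z,1)\qquad\text{for every }z\in t.\tag{5}$$

Together with Lemma 1(a,b), this shows that for $\rho\le L^3/2$,

$$\text{a flat tile that meets }U_j(x,\rho)\text{ is contained in }U_j(x,\rho+4).\tag{6}$$

**Locating a Point.** Call a family of tiles *$\Pi$-sparse* if every ball $U_0(x,1)$ meets at most $\Pi$ of them. The next lemma is our main algorithmic tool. It is proved in Appendix A.1.

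**Lemma 3.** *Suppose that $m\ge2$ tiles are flat and $\Pi$-sparse for some $\theta$. Given only the tiles and $\Pi$, one can build a decision graph of depth $O(\log m)$ that maps every $x$ to the list of tiles containing it. The size of the graph and the expected construction time are $m(\Pi+\log m)^{O(1)}$.*

**Greedy Model Fitting.** The tiles of Lemma 2 need not be flat or sparse, so we select a subfamily $\mathcal N$. Put $\tau=1/(GL^2)$, $\Pi=2/\tau$, and $n_1=L/\tau^2$. Draw $2n_1CL^2$ fresh examples. Keep the first $n_1$ points of each label, and skip labels with fewer points.

Start with $\mathcal N=\emptyset$ and process the labels one at a time. For label $y$, let $H_y$ be the convex hull of its points. For each of its tiles $t$, let $t^\circ$ be the part of $t$ not covered by selected tiles of earlier labels. Add $t$ to $\mathcal N$ if

$$t^+\subseteq H_y\quad\text{and}\quad t^\circ\text{ contains at least }2\tau n_1\text{ of the points of label }y.\tag{7}$$

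**Model.** Let $c(x)$ be the first tile of $\mathcal N$ that contains $x$, and let $c(x)=\bot$ if there is none. Draw $CG\Pi L^4$ further examples, and let $\hat P$ be the empirical law of $(c(X),Y)$. The auxiliary model is

$$p_{\rm n}(y|x)=(1-L^{-2})\,\hat P(y\mid c(x))+\frac1{CL^2},\tag{8}$$

where $\hat P(\cdot|c)$ is uniform if $c$ was never observed.

## 4 Theoretical Aspects

Theorem 1 shows that the model in Eq. 8 approximates the ideal sampler when the softmax is well specified. Theorem 2 removes the assumption on the labels.

**Theorem 1.** *Assume Eq. 2 and $p_{\mathcal D}=p_\theta$ for some unknown, unrestricted $\theta$. The model $p_{\rm n}$ can be fitted with $C\,(2D\log(C)/\varepsilon)^{O(1)}$ examples and time so that, with probability at least $0.99$,*

$$\mathbb E_X\,\mathrm{KL}\big(p_{\mathcal D}(\cdot|X)\,\|\,p_{\rm n}(\cdot|X)\big)\le\varepsilon.$$

*It is a decision graph whose leaves store label distributions. For every $x$, drawing a label from $p_{\rm n}(\cdot|x)$, evaluating $p_{\rm n}(y|x)$, and finding its most probable label each take time $O(\log(CD/\varepsilon))$.*

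*Proof.* *Flatness.* Since the model is well specified, $\Pr(X\notin V_Y)\le Ce^{-L}$. With high probability, every example $(x,y)$ therefore has $x\in V_y$. By convexity $H_y\subseteq V_y$, so all tiles of $\mathcal N$ are flat.

*Coverage.* Condition on the tiles, on the labels of the examples, and on the points of earlier labels. The sets $t^\circ$ of the current label $y$ are then fixed, and its points are independent draws from $f_y$. By Hoeffding's inequality, with high probability every empirical frequency in Eq. 7 is within $\tau$ of $\Pr(X\in t^\circ\mid Y=y)$.

A tile that fails the second test thus leaves conditional probability at most $3\tau$ uncovered. Such tiles contribute at most $3\tau G=3L^{-2}$ in total. A tile that passes the second test but fails the first meets $H_y$. By Lemma 2(b), such tiles have total mass at most $L^{-2}$. With high probability, the skipped labels have total probability at most $L^{-2}$. Adding the loss from Lemma 2(a) gives

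$$\Pr(c(X)=\bot)\le7L^{-2}.\tag{9}$$

*Sparsity.* Fix $x$ and put $U=U_0(x,5)$. Let $t\in\mathcal N$ have label $y$ and meet $U_0(x,1)$ at a point $z$. Then $t\subseteq U$ by Eq. 6, and $U\subseteq U_0(z,24)$ by Lemma 1(b). Since $z\in V_y$, Lemma 1(c) shows that $p_\theta(y|\cdot)$ varies by at most a factor of two on $U$. Hence

$$\tau\le\Pr(X\in t^\circ\mid Y=y)\le\frac{\int_{t^\circ}p_\theta(y|\cdot)\,d\mu}{\int_Up_\theta(y|\cdot)\,d\mu}\le\frac{2\mu(t^\circ)}{\mu(U)}.$$

The sets $t^\circ$ of selected tiles are disjoint up to null sets. So at most $2/\tau$ selected tiles meet $U_0(x,1)$, and $\mathcal N$ is $\Pi$-sparse.

*Running time.* Every subfamily of $\mathcal N$ is flat and $\Pi$-sparse, so Lemma 3 applies to it. While $\mathcal N$ grows, store it in blocks whose sizes are distinct powers of two, and rebuild whenever two blocks merge (Bentley and Saxe, 1980). Each tile takes part in $O(\log(CL))$ constructions. Testing whether a point is covered takes time $O(\log^2(CL))$, and each hull test takes time $L^{O(1)}$.

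A last application of Lemma 3 gives a graph of depth $O(\log(CL))$ that computes $c(x)$. For each value of $c$, store the observed labels in sorted order, their cumulative counts, and the most frequent label. This gives the three query bounds. On the events above, the expected fitting time is $CL^{O(1)}$. We abort at $1000$ times this bound.

*Approximation error.* Let $P$ be the law of $(c(X),Y)$. If $x,x'$ lie in the same flat tile, then Eq. 5 and Lemma 1(c) give

$$\mathrm{TV}\big(p_\theta(\cdot|x),p_\theta(\cdot|x')\big)=\sum_y\big(p_\theta(y|x)-p_\theta(y|x')\big)_+\le2L^{-2}+Ce^{-L}.$$

The distribution $P(\cdot|c)$ is an average of $p_\theta(\cdot|x')$ over points $x'\in c$. With Eq. 9, the expected total variation distance between $p_\theta(\cdot|X)$ and $P(\cdot|c(X))$ is $O(L^{-2})$.

*Estimation error.* Apply Lemma 2 with $W_y=V_y$. Except with probability $O(L^{-2})$, the point $X$ lies in a flat tile of label $Y$ and $c(X)\ne\bot$. By Eq. 5, each flat tile meets at most $\Pi$ tiles of $\mathcal N$. So all but $O(L^{-2})$ of the mass of $P$ lies on $CG\Pi$ pairs.

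By Cauchy–Schwarz, these pairs contribute at most $\sqrt{CG\Pi/(CG\Pi L^4)}=L^{-2}$ to $\mathbb E\|\hat P-P\|_1$. The other pairs contribute at most twice their mass. By Markov's inequality, $\|\hat P-P\|_1=O(L^{-2})$ with probability at least $0.999$. The triangle inequality gives

$$\sum_cP(c)\,\|\hat P(\cdot|c)-P(\cdot|c)\|_1\le2\|\hat P-P\|_1.$$

Altogether, $\mathbb E_X\mathrm{TV}(p_\theta(\cdot|X),p_{\rm n}(\cdot|X))=O(L^{-2})$. Finally, for distributions $p$ and $q$ with $q\ge1/(CL^2)$,

$$\mathrm{KL}(p\|q)\le\sum_{y:\,p_y>q_y}\Big[(p_y-q_y)\log\frac{p_y}{q_y}+q_y\log\frac{p_y}{q_y}\Big]\le\big(\log(CL^2)+1\big)\mathrm{TV}(p,q).$$

The prefactor is at most $L$, so the expected divergence is $O(1/L)\le\varepsilon$. ∎

**Misspecified Labels.** Softmax regression is usually applied to data that do not follow it. The relevant benchmark is then its smallest achievable loss. Define

$$\Theta_B=\Big\{\theta:\mathbb E\max_y|\xi_y(X)|\le B\Big\},\qquad d=\log\Big(2+\frac{\log C}{\log L}\Big).$$

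Below, $T$ denotes a quantity of the form $L^{O(d)}$. Thus $T\le L^{O(\log\log C)}$. In particular, $T=\exp(O((\log\log C)^2))=C^{o(1)}$ when $D$, $1/\varepsilon$, and $\log B$ are bounded by a fixed power of $\log C$. For every fixed $\eta>0$, we also have $T\le C^\eta\,\mathrm{poly}(L)$.

**Theorem 2.** *Assume only Eq. 2. With $CL^{O(1)}$ examples and time $CT$, one can compute positive scores $a(x,y)$ such that, with probability at least $0.99$, the model $p_{\rm n}(y|x)\propto a(x,y)$ satisfies*

$$\mathcal R(p_{\rm n})\le\inf_{\theta\in\Theta_B}\mathcal R(p_\theta)+\varepsilon.$$

*A score can be evaluated in time $O(\log L)$. On the same event, an exact draw from $p_{\rm n}(\cdot|X)$ takes expected time $T$, where the expectation includes $X\sim\mu$.*

The examples no longer certify which tiles are flat, and the other tiles may be arranged arbitrarily. We therefore need a structure that serves the flat tiles without recognizing them.

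Fix $\theta\in\Theta_B$ with loss within $1/L$ of the infimum. Take the tiles of Lemma 2 and put $m=CG$. Call a tile *good* if it is flat and contains a point $x_t$ with $\max_y|\xi_y(x_t)|\le BL^2$. Fix such a point and write $U_t=U_0(x_t,\rho_0)$. Appendix A.2 proves the following.

**Lemma 4.** *Suppose we are given positive tile weights $\hat\omega_t$ with sum at most $2$, and $mL^{O(1)}$ points with empirical measure $\hat\mu$. Without knowing $\theta$, one can assign in time $CT$ to each tile a region $R_t\supseteq t$ and a number $v_t\in[1/m,1]$ with $\hat\mu(R_t)\le v_t$, such that:*

*(a) The regions are nodes of a forest. Each node $R$ is an intersection of at most $L$ boxes and stores the given points that lie in it. We have $\sum_R(\hat\mu(R)+1/m)\le T$. The nodes containing any $x$ can be listed in time $O(L)$ per node listed.*

*(b) With high probability, the good tiles with $v_t>2\max\{\hat\mu(U_t),1/m\}$ have total weight at most $4L^{-2}$.*

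*Proof of Theorem 2.* *Construction.* Let $\gamma=1/(GL^2)$. Draw $N=mL^{c}$ fresh examples, for a large constant $c$, and let $\hat\mu$ be the empirical law of their features. Let $\hat\omega_t$ be the empirical mass of $t$ plus $1/(mL^2)$. Then $\sum_t\hat\omega_t\le1+L^{-2}$. Apply Lemma 4.

For each tile, draw $4L/\gamma^2$ of the points stored in $R_t$, uniformly with replacement. These serve as its negative samples. Multiply the fraction that falls in $t$ by $\hat\mu(R_t)$, taking the product to be zero if $R_t$ stores no points. Add $\gamma v_t$ and call the result $\tilde\mu_t$. Set

$$a_t=\frac{\hat\omega_t}{\tilde\mu_t},\qquad a(x,y)=\frac1{CL^2}+\sum_{t:\,y_t=y,\ x\in t}a_t,\qquad Z(x)=\sum_ya(x,y).$$

Thus $a_t$ estimates $\Pr(Y=y_t\mid X\in t)$. A score is evaluated by binary search in the grid of its label.

*Deviations.* By Chernoff bounds, with high probability

$$\hat\omega_t\ge(1-L^{-2})\omega_t,\qquad|\hat\mu(t)-\mu(t)|\le\frac\gamma8\Big(\mu(t)+\frac1m\Big),\qquad\hat\mu(U_t)\le2\mu(U_t)+\frac1m.\tag{10}$$

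The first two bounds hold for all tiles and the last for all good tiles.

The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993) states that a class of sets with growth function $S$ contains an $R$ with $\mu(R)-\hat\mu(R)>\eta\sqrt{\mu(R)}$ with probability at most $4S(2N)e^{-N\eta^2/4}$. Intersections of at most $L$ boxes have $S(2N)\le(2N)^{O(L)}$. Taking $\eta^2=1/m$, we get with high probability

$$\mu(R)\le2\hat\mu(R)+1/m\qquad\text{for every node }R.\tag{11}$$

In particular $\mu(t)\le\mu(R_t)\le3v_t$, and so $|\hat\mu(t)-\mu(t)|\le\gamma v_t/2$. By Hoeffding's inequality, the negative samples estimate $\hat\mu(t)$ to within $\gamma v_t/2$ with high probability. Therefore

$$\max\{\mu(t),\gamma v_t\}\le\tilde\mu_t\le\mu(t)+2\gamma v_t.\tag{12}$$

*Loss.* Let $J=p_\theta(Y|X)/a(X,Y)$. Then

$$\mathcal R(p_{\rm n})-\mathcal R(p_\theta)=\mathbb E\log J+\mathbb E\log Z(X).$$

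By Eq. 12, $\mathbb EZ(X)\le L^{-2}+\sum_t\hat\omega_t\le1+2L^{-2}$. So the second term is at most $2L^{-2}$.

Let $\mathcal G$ be the set of good tiles with $v_t\le2\max\{\hat\mu(U_t),1/m\}$. Let $E_1$ be the event that $X$ lies in a tile of $\mathcal G$ with label $Y$, and let $E_2$ be the event $X\notin V_Y$. If neither occurs, then $X$ lies in no tile of its label, or its tile meets $V_Y$ without being flat, or its logits exceed $BL^2$, or its tile is good but not in $\mathcal G$. Each case has probability $O(L^{-2})$. This follows, in order, from Lemma 2(a), Lemma 2(b), Markov's inequality, and Lemma 4(b) with Eq. 10.

For $t\in\mathcal G$, put $p_t=p_\theta(y_t|x_t)$. By Lemma 1(c), $p_\theta(y_t|\cdot)$ is within a factor $1+O(L^{-2})$ of $p_t$ on $U_t\supseteq t$. Each label has at most $G$ tiles, and their interiors are disjoint. Since $\sum_y\int p_\theta(y|\cdot)\,d\mu=1$, we obtain

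$$\sum_{t\in\mathcal G}p_t\mu(t)\le1+O(L^{-2}),\qquad\sum_{t\in\mathcal G}p_tv_t\le\sum_{t\in\mathcal G}p_t\Big(4\mu(U_t)+\frac2m\Big)\le8G+2.$$

Eqs. 10 and 12 now give

$$\mathbb E[J\mathbf 1_{E_1}]\le\big(1+O(L^{-2})\big)\sum_{t\in\mathcal G}p_t\big(\mu(t)+2\gamma v_t\big)\le1+O(L^{-2}).$$

On $E_2$ we have $J\le CL^2e^{-L}\le L^{-2}$. Use $\log J\le J-1$ on $E_1\cup E_2$, and $\log J\le\log(CL^2)\le L$ on the complement. This yields $\mathbb E\log J\le O(1/L)$. Including the choice of $\theta$, the excess loss is $O(1/L)\le\varepsilon$.

*Sampling.* Given $x$, list the nodes that contain it. By Eq. 11 and Lemma 4(a), this takes expected time $T$. Let

$$Z^+(x)=L^{-2}+\sum_{t:\,x\in R_t}a_t.$$

With probability $L^{-2}/Z^+(x)$, output a uniform label. Otherwise propose a tile with $x\in R_t$ in proportion to $a_t$, using cumulative sums stored at the nodes. Output $y_t$ if $x\in t$, and repeat the trial if not.

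Each trial outputs $y$ with probability $a(x,y)/Z^+(x)$, so the sampler is exact. It needs $Z^+(x)/Z(x)\le L^2Z^+(x)$ trials on average, each taking time $O(L)$. By Eq. 12, $\mathbb EZ^+(X)\le1+\sum_t3v_ta_t\le1+6/\gamma=L^{O(1)}$. ∎

## 5 Consequences and Limits

**Signal-to-Noise Ratio.** The ratio studied by Bamler and Mandt (2020, Theorem 2) increases with the average over $x$ of $\sum_y\alpha_{x,y}$, where $\alpha_{x,y}=p_{\mathcal D}\,p_{\rm n}/(p_{\mathcal D}+p_{\rm n})$. The largest possible value of this sum is $1/2$. For any two distributions,

$$\sum_y\frac{p_yq_y}{p_y+q_y}=\frac12-\frac14\sum_y\frac{(p_y-q_y)^2}{p_y+q_y}\ge\frac12-\frac12\sum_y(\sqrt{p_y}-\sqrt{q_y})^2\ge\frac{1-\mathrm{KL}(p\|q)}2.$$

The sampler of Theorem 1 therefore attains at least $(1-\varepsilon)/2$ on average. Both theorems supply $\log p_{\rm n}(y|x)$ up to a term independent of $y$, which is what their bias removal requires.

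**High-Dimensional Features.** Bamler and Mandt fit their auxiliary model to a $k$-dimensional projection of the features. Projection usually destroys the softmax form of the labels, but it preserves log-concavity of the classes. For log-concave classes in any ambient dimension, Theorem 2 therefore matches the best linear softmax on any fixed rank-$k$ projection. The ambient dimension affects only the cost of projecting.

**Optimality in $C$.** Consider $C$ equally likely, widely separated Gaussian classes with identity covariance and an unknown assignment of labels. With fewer than $C/2$ examples, half of the labels are unseen, and the worst-case expected loss is $\Omega(\log C)$. A graph with $s$ leaves has loss at least $\log(C/s)$, so small loss requires depth $\Omega(\log C)$. For fixed $D$ and $\varepsilon$, the fitting time in Theorem 1 is thus optimal up to logarithmic factors, and the depth is optimal up to a constant.

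**The Assumption on the Features.** Without Eq. 2, no small decision graph need exist, regardless of training time.

**Proposition 3.** *For $k=3$ and every $C$, there are a feature density and a linear softmax such that every decision graph with fewer than $\binom C2/6$ gates, and with fixed label distributions at its leaves, has expected KL divergence at least $1/4$.*

*Proof.* For $y\in\{1,\dots,C\}$, let $\xi_y(x)=-\beta(y^4+x_3y^3+x_2y^2+x_1y)$ with $\beta>0$. For each pair $y<y'$, choose $x$ so that

$$s^4+x_3s^3+x_2s^2+x_1s=(s-y)^2(s-y')^2-y^2y'^2$$

as polynomials in $s$. At this point exactly $y$ and $y'$ have the top score. The plane on which they tie has normal $(1,\,y+y',\,y^2+yy'+y'^2)$, so distinct pairs have distinct planes.

Perturb each point generically within its plane, so that no four are coplanar. Center disjoint balls of equal radius at the points. Make the radius so small that no plane meets four balls and that only $y$ or $y'$ can have the top score in their ball. Let $\mu$ be uniform on the union.

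The gates meet fewer than half of the balls, and the output of the graph is constant on each remaining ball. Its average divergence on such a ball is at least the mutual information between $X$ and $Y$ on that ball. This tends to $\log2$ as $\beta\to\infty$. Since $\frac12\log2>\frac14$, a large $\beta$ proves the claim. ∎

## 6 Related Work

**Label Trees.** Hierarchical softmax (Morin and Bengio, 2005) and the auxiliary model of Bamler and Mandt (2020) sample in logarithmic time, but have no guarantee relative to the flat softmax. Beygelzimer et al. (2009) bound the error of a tree in terms of the errors of its node predictors, which need not be small for linear nodes. The closest learning guarantees are the boosting theorems of Choromanska and Langford (2015) and Daumé et al. (2017). They assume that every node has a split with a definite advantage, and they bound the remaining label entropy. We derive the existence of useful splits from convexity and compare directly with the best softmax. We know of no earlier guarantee of this kind with almost linear training time and logits of polynomial size.

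**Efficient Evaluation of the Softmax.** Blanc and Rendle (2018) and Rawat et al. (2019) sample from kernel approximations, whose quality deteriorates as the logits grow. Mussmann et al. (2017) reduce sampling to maximum inner product search. In fixed dimension, Huang and Chen (2026) evaluate softmax attention at any temperature within the best known bounds for that search problem. With near-linear space, the classical worst-case query time for such problems is $C^{1-\Theta(1/k)}$ (Matoušek, 1992b). All these methods operate on given weights. Diakonikolas et al. (2026) study robust learning of multiclass linear classifiers under log-concave features in high dimension. Their goal is polynomial or quasipolynomial time, which is complementary to ours.

**Geometric Data Structures.** Our local norms adapt the regions of Macbeath (1952). Lemma 1(b) is a form of their known stability (Ewald et al., 1970; Brönnimann et al., 1993). Arya et al. (2017) use a hierarchy of Macbeath regions for approximate membership in a given polytope, and this is the closest geometric precedent. In our setting the convex function is unknown, and in Theorem 2 it need not describe the data. Repeatedly removing a smallest well-populated ball is the quorum clustering of Carmi et al. (2005). Recursion with polynomially large fan-out follows Matoušek (1992a). The new ingredients are that these ideas can be carried out from the shapes of the classes alone, and the reductions from learning to the resulting search problems.

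## 7 Conclusions

In fixed dimension and for regular classes, the accuracy of softmax regression does not require its quadratic training cost. A well-specified softmax can be learned in near-linear time as a model with logarithmic sampling time. Under misspecification, the loss of the best softmax can be matched in almost linear time.

The models we output are not themselves linear softmax classifiers. Our sample size grows faster in $1/\varepsilon$ than the parametric rate, and our exponents are too large for direct use at $k=16$. It remains open whether the exponent of $1/\varepsilon$ can be made independent of $k$, and whether Theorem 2 holds with the running times of Theorem 1.

## Appendix

Both proofs use the following result of Dobkin and Lipton (1976). In fixed dimension, $n$ affine functions can be preprocessed in time $n^{O(1)}$ into a tree of linear gates of depth $O(\log n)$ whose leaves determine all $n$ signs. For $n$ given boxes, such a tree finds a precomputed list of the boxes that contain a query point.

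The same bounds hold when the query is a tile and we ask which boxes meet it and which contain it. A tile is described by $k^2+k$ real numbers. By quantifier elimination, its relation to one box is decided by the signs of $O(1)$ polynomials of bounded degree in these numbers. Treating the monomials as coordinates makes the polynomials affine (Yao and Yao, 1985). We call both kinds of tree *location trees*.

### A.1 Proof of Lemma 3

**A Box That Cuts Few Tiles.** We first prove the following claim, with a constant $\kappa=O(1)$. Let $\mathcal S$ be a flat, $\Pi$-sparse family, and let $\Pi<b\le|\mathcal S|$. Then some box generated by vertices of tiles in $\mathcal S$ contains at least $b$ tiles of $\mathcal S$ and meets at most $\kappa b$ of them.

Let $j$ be the least index for which some ball $U_j(x,1)$, with $x$ the center of a tile in $\mathcal S$, contains the centers of at least $b$ tiles. It exists by Lemma 1(a), and $j\ge1$ by sparsity. By Eq. 6, these tiles lie in $U_j(x,5)$. By Eq. 4, their vertices generate a box $Q\subseteq U_j(x,\rho_0)$ that contains all of them.

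By Eq. 6 again, the centers of the tiles that meet $Q$ lie in $U_j(x,\rho_0+4)$. Among these centers, take a maximal subset whose pairwise differences lie outside $\frac18K_j(x)$. By the packing bound, it has at most $\kappa=(1+16(\rho_0+4))^k$ elements. By maximality and Lemma 1(a,b), each of the centers lies, for some $x'$ in this subset, in

$$x'+\tfrac18K_j(x)\subseteq x'+\tfrac12K_j(x')\subseteq U_{j-1}(x',1).$$

By the choice of $j$, each of these balls contains fewer than $b$ centers. This proves the claim.

**One Node.** Let $\delta>0$ be a small constant, and let $m_0=(2\Pi)^{O(1)}$ be sufficiently large. A node with at most $m_0$ tiles uses a location tree for its tiles and has no children.

At a node with $n>m_0$ tiles, put $r=\lfloor n^\delta\rfloor$ and $b=r^3$, so that $b>\Pi$. Sample $r^4$ tiles without replacement. While at least $b$ sampled tiles remain, find by exhaustive search a box as in the claim for the remaining ones, and remove those that it contains. This gives boxes $Q_1,\dots,Q_s$ with $s\le r$. Put $Q_{s+1}=\mathbb R^k$.

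Child $i$ receives all tiles of the node that meet $Q_i$ and are contained in none of $Q_1,\dots,Q_{i-1}$. A query $x$ moves to the first $i$ with $x\in Q_i$. If a tile contains $x$, then it meets $Q_i$, and it cannot lie in an earlier box because $x$ does not. So every tile containing $x$ follows the query.

Each child receives at most $\kappa b$ sampled tiles, which is a fraction $\kappa/r$ of the sample. Over all lists of at most $r$ boxes generated by tile vertices, there are $e^{O(r\log n)}$ possible child sets. By Hoeffding's inequality, a fixed set of more than $(\kappa+1)n/r$ tiles has so few sampled members with probability at most $e^{-2r^2}$. Since $n>m_0$, with probability at least $1/2$ every child has at most $(\kappa+1)n/r$ tiles. We restart the node as soon as a child exceeds this bound.

The exhaustive search and the location trees for $Q_1,\dots,Q_s$ take time $r^{O(1)}$, which is $O(n)$ for small $\delta$. Distributing the tiles takes time $O(n\log n)$. In the decision graph, the leaves of the location tree for points are linked to the roots of the corresponding children.

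**The Recursion.** A child has at most $n^{1-\delta/2}$ tiles, so there are $O(\log\log m)$ levels. The total number of tiles grows by a factor of at most $2(\kappa+1)$ per level. It therefore stays below $m(2+\log m)^{O(1)}$. Each childless node costs $m_0^{O(1)}$. This gives the bounds on size and time. The number of gates on any path is $\sum_iO((1-\delta/2)^i\log m)=O(\log m)$. ∎

### A.2 Proof of Lemma 4

**Covering the Good Tiles.** We first prove the following claim. Let $\nu$ be a measure of total mass at most $u$, and let $r\ge1$. Any set of good tiles with $\nu(U_t)\le u/r$ can be divided into at most $rL$ groups with this property: every nonempty subset of a group lies in a box that is generated by vertices of that subset and has $\nu$-mass at most $u/r$.

Let $j_*=\lceil\log_2(4BL^5)\rceil$. For good tiles $t,t'$, we have $|w_y^\top(x_{t'}-x_t)|\le2BL^2$ for all $y$. Hence $\Delta_{x_t}(L^3(x_{t'}-x_t))\le4BL^5$, that is, $x_{t'}\in U_{j_*}(x_t,1)$.

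Define the level of $t$ as the largest $j\le j_*$ with $\nu(U_j(x_t,\rho_0))\le u/r$. It exists because $j=0$ qualifies. Within level $j$, repeatedly choose a remaining tile $t$ as a leader, and remove the group of all remaining $t'$ with $x_{t'}\in U_j(x_t,1)$. By Eq. 6, this group lies in $U_j(x_t,5)$. Eq. 4 then gives the required boxes inside $U_j(x_t,\rho_0)$.

It remains to count the groups. Level $j_*$ has at most one. At a level $j<j_*$, the ball $U_j(x_t,2\rho_0)$ of each leader contains $U_{j+1}(x_t,\rho_0)$, so its mass exceeds $u/r$. Consider the leaders whose balls contain a given point $z$. By Lemma 1(b), their points $x_t$ lie in $z+8\rho_0K_j(z)$ and have pairwise differences outside $\frac14K_j(z)$. By the packing bound, there are $O(1)$ of them. Integrating over $z$ shows that the level has $O(r)$ leaders. The total is $O(rj_*)$, which is at most $rL$ by Eq. 3. This proves the claim.

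**The Forest.** Build one tree for each power of two $v\in[1/m,1]$. There are at most $L$ trees. A node has a region $R$, a budget $u\ge\hat\mu(R)$, and a set of tiles contained in $R$. The root has region $\mathbb R^k$, budget $1$, and all tiles. A node with $u=v$ is a leaf. At any other node, put

$$r=\min\big\{u/v,\ \max\{L,(u/v)^\delta\}\big\}$$

for a small constant $\delta>0$, and proceed as follows.

1. Draw $\lceil rL^6\rceil$ of the node's tiles independently, in proportion to their weights. The *candidates* are the boxes $Q$ generated by their vertices that satisfy $\hat\mu(R\cap Q)\le u/r$.
2. Choose a candidate $Q$ that contains the largest weight of tiles not yet passed on. Pass these tiles to a new child with region $R\cap Q$ and budget $u/r$.
3. Repeat Step 2 until there are $\lceil rL^5\rceil$ children or no candidate contains a remaining tile. Drop the remaining tiles from this tree.

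For each tile, let $v_t$ be the least $v$ in whose tree it reaches a leaf, and let $R_t$ be the region of that leaf. The tree for $v=1$ is a single leaf, so both are defined.

**Cost.** While $(u/v)^\delta\ge L$, each step multiplies $\log(u/v)$ by $1-\delta$. After that, $O(1)$ steps remain. The depth is therefore $O(d)$, which is at most $L$.

The budgets of the children of a node sum to at most $2L^5$ times its own budget. Hence all budgets in the forest sum to $L^{O(d)}$. Every budget is at least $\max\{\hat\mu(R),1/m\}$, which gives the sum bound in (a).

At each node, build location trees for all boxes generated in Step 1, and pass the node's points and tiles through them. The counts and weights at their leaves suffice to carry out Steps 1–3 exactly in time $(rL)^{O(1)}$. For small $\delta$, this is at most $(u/v)L^{O(1)}\le umL^{O(1)}$. The node also holds at most $umL^{O(1)}$ points, and each tile occurs at most once per level of each tree. The total time is therefore $mL^{O(d)}=CT$. The location trees list the children containing a query point in time $O(L)$ plus their number. This proves (a).

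**Dropped Tiles.** In the tree for $v$, call a good tile *eligible* if $\hat\mu(U_t)\le v$. Consider an inner node whose tiles have total weight $W$. Since $v\le u/r$, the claim applies to its eligible tiles, with $\nu$ the restriction of $\hat\mu$ to $R$. Fix the resulting groups before Step 1 is carried out.

A fixed set of tiles with weight above $W/(rL^5)$ is missed by the sample with probability at most $e^{-L}$. Apply this to each group, and to each set consisting of the members of a group that are not contained in a given box generated by tile vertices. There are $m^{O(1)}$ such sets. With high probability, none with weight above $W/(rL^5)$ is missed. This holds at all nodes together, because the forest has at most $mL^{O(1)}$ nodes.

A group with no sampled member then has weight at most $W/(rL^5)$. For any other group, the claim provides a candidate containing its sampled members. This candidate contains the whole group except for weight $W/(rL^5)$.

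The weights passed on in Step 2 are nonincreasing and sum to at most $W$. At the end, every candidate therefore contains remaining weight at most $W/(rL^5)$. So each group loses weight at most $2W/(rL^5)$, and the node drops eligible weight at most $2W/L^4$.

The nodes on one level of one tree have total weight at most $2$. Summing over at most $L$ levels of inner nodes and at most $L$ trees, the dropped eligible weight is at most $4L^{-2}$. Every good tile is eligible in the tree for the least power of two $v\ge\max\{\hat\mu(U_t),1/m\}$. Unless it is dropped there, $v_t\le v\le2\max\{\hat\mu(U_t),1/m\}$. This proves (b). ∎
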